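\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem*{lemma*}{Lemma}
\newtheorem*{cor*}{Corollary}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\tSig}{\widetilde{\bm{\Sigma}}}
\newcommand{\tOm}{\widetilde{\bm{\Omega}}}
\newcommand{\hOm}{\widehat{\bm{\Omega}}}
\newcommand{\mb}{\mathbf}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf An Elementary Proof of Optimal Unbiased Estimation for Covariance Matrices with Interconnected Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When normal features form interconnected communities, their covariance matrix can be estimated by averaging the sample covariance matrix over blocks.
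The main theorem of Yang, Chen, and Chen states that the block averages, the resulting matrix, and its inverse are uniformly minimum variance unbiased estimators (UMVUEs).
We prove the first two assertions in under a page, for every sample size, from one identity between normal densities and dominated convergence.
The proof uses no sufficiency, completeness, quadratic subspaces, or matrix decomposition.
The third assertion is false, because the inverse is biased.
Adding one Gaussian integral to the argument, we obtain its sharp replacement: with $K$ communities and $n$ observations of known mean, the precision matrix has a UMVUE exactly when $n\ge K+4$, and we give it in closed form.
We also treat an unknown mean.
\end{abstract}

\section{Introduction}

Features measured in genomics, proteomics, and neuroimaging often fall into communities that are correlated both internally and with one another.
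A parsimonious model for such data lets each variance and covariance depend only on community membership.
\citet{YCC} call this the \emph{uniform-block structure} and estimate its parameters by block averages.
Their main result, Theorem 1, makes three assertions for normal data:
(i) the block-average estimator of the parameter vector is the UMVUE;
(ii) so is the plug-in estimator of the covariance matrix;
(iii) so is the plug-in estimator of the precision matrix, provided that the estimated covariance matrix is positive definite.

Their proof of (i) and (ii) stacks the observations into one vector and verifies the quadratic-subspace conditions of \citet{Seely} and \citet{Zmyslony}.
It then takes complete sufficient statistics from work on blocked compound symmetry \citep{Roy} and solves a system of normal equations.
It contains no argument for (iii).
The shortest alternative that we can assemble from the literature starts from the canonical form of a block matrix \citep{AH} or from its permutation symmetry \citep{Andersson,SC}.
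Either exhibits a full-rank exponential family, to which the theorem of \citet{LS} applies.
That route is brief only by citation: it rests on the factorization theorem, the Rao--Blackwell theorem, and the completeness of exponential families, which in turn rests on the uniqueness of multivariate Laplace transforms.
We show that none of these results is needed.

This paper makes three contributions.
Firstly, we give a self-contained proof of (i) and (ii) whose only analytic tool is dominated convergence.
It rests on the observation that multiplying the density by $\exp(-\bm v^\top\tSig\bm v)$, where $\tSig$ is the estimated covariance matrix, gives a multiple of another density in the model.
Secondly, we show that (iii) is false, so the theorem cannot be proved in full as printed.
Lastly, we use the same observation to find the UMVUE of the precision matrix and the exact range of sample sizes for which it exists.

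The ingredients are classical, and what we offer is their combination.
Proving optimality through orthogonality to unbiased estimators of zero is due to \citet{LS} and \citet{Rao52}.
Obtaining that orthogonality by differentiating in the parameter is a textbook device \citep[Section 5a]{Rao73}, of which our limit is a one-sided form.
For its iteration to products, see \citet{Bahadur} and \citet{KM}.
The identification of block averages with group averages follows \citet[Example 2.1 and Lemma 2.2]{SC}.
For the precision matrix we also use the Gaussian integral for a determinant, the decomposition of \citet[Theorem 1]{AH}, and a standard inverse Wishart calculation \citep[Section 3.2]{Muirhead}.
We rederive the last two.

Section~\ref{Sec:method} sets out the model and states the results.
Section~\ref{Sec:num} evaluates the bias in (iii), and Section~\ref{Sec:disc} concludes.
All proofs are in Appendix~\ref{Sec:proofs}; the entire proof of (i) and (ii) is Sections~\ref{Sec:pl} and~\ref{Sec:p1}.

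\section{Methodology}\label{Sec:method}

\subsection{\textit{The Uniform-Block Model and Its Estimators}}

Divide $p$ features into $K$ consecutive communities of known sizes $p_1,\ldots,p_K\ge2$, and put $\mb P=\diag(p_1,\ldots,p_K)$.
Let $\mb A=\diag(a_{11},\ldots,a_{KK})$ and let $\mb B=(b_{kk'})$ be symmetric.
The \emph{uniform-block matrix} $\mb N(\mb A,\mb B)$ has diagonal blocks $a_{kk}\mb I_{p_k}+b_{kk}\mb 1_{p_k\times p_k}$ and off-diagonal blocks $b_{kk'}\mb 1_{p_k\times p_{k'}}$, where $\mb 1$ denotes a matrix of ones.
Let $\cM$ be the set of positive definite uniform-block matrices.

We observe independent $\bm X_1,\ldots,\bm X_n\sim N(\mb 0,\Sig)$ with $\Sig=\mb N(\mb A,\mb B)\in\cM$.
Write $\Om=\Sig^{-1}$, and let $\bm\theta$ list the $q=K+K(K+1)/2$ parameters $a_{kk}$ and $b_{kk'}$, $k\le k'$.
Partition $\mb S=n^{-1}\sum_i\bm X_i\bm X_i^\top$ into blocks $\mb S_{kk'}$, and let $\operatorname{sum}(\cdot)$ add the entries of a matrix.
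The estimator $\widetilde{\bm\theta}$ of \citet{YCC} has components
\begin{gather*}
\widetilde b_{kk'}=\frac{\operatorname{sum}(\mb S_{kk'})}{p_kp_{k'}}\quad(k\ne k'),\qquad
\widetilde b_{kk}=\frac{\operatorname{sum}(\mb S_{kk})-\tr(\mb S_{kk})}{p_k(p_k-1)},\\
\widetilde a_{kk}=\frac{\tr(\mb S_{kk})}{p_k}-\widetilde b_{kk}.
\end{gather*}
These define $\widetilde{\mb A}$, $\widetilde{\mb B}$, and $\tSig=\mb N(\widetilde{\mb A},\widetilde{\mb B})$.

A real statistic is \emph{unbiased} for $\tau(\Sig)$ if it is integrable with mean $\tau(\Sig)$ at every $\Sig\in\cM$.
It is a \emph{UMVUE} if, in addition, its variance at every $\Sig$ is finite and no larger than that of any unbiased competitor.
A vector or matrix is a UMVUE if every linear combination of its entries is one.
Finally, we call a statistic \emph{null} if it is unbiased for zero.

\subsection{\textit{Optimal Estimation of the Covariance Matrix}}

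Two unbiased estimators of the same quantity differ by a null statistic.
The following lemma is therefore all that we need to compare $\tSig$ with its competitors.

\begin{lemma*}
Let $U$ be null. Then
\begin{enumerate}
\item[(a)] $U\exp(-\bm v^\top\tSig\bm v)$ is null for every $\bm v\in\mathbb R^p$;
\item[(b)] $Uh(\tSig)$ is null for every polynomial $h$ in the entries of $\tSig$.
\end{enumerate}
\end{lemma*}

Taking $h$ linear gives assertions (i) and (ii).
The condition $q<n$ of \citet{YCC} is not required.

\begin{thm}[Optimality of the block averages]\label{Thm:cov}
For all $n\ge1$ and $K\ge1$:
\begin{enumerate}
\item[(1)] $\widetilde{\bm\theta}$ is the UMVUE of $\bm\theta$;
\item[(2)] $\widetilde{\mb A}$, $\widetilde{\mb B}$, and $\tSig$ are the UMVUEs of $\mb A$, $\mb B$, and $\Sig$.
\end{enumerate}
Each is unique up to almost sure equality.
\end{thm}

\subsection{\textit{Optimal Estimation of the Precision Matrix}}

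Put $\widetilde\Del=\widetilde{\mb A}+\widetilde{\mb B}\mb P$.
Assertion (iii) concerns the plug-in estimator
\[
\tOm=\mb N\bigl(\widetilde{\mb A}^{-1},\,-\widetilde\Del^{-1}\widetilde{\mb B}\widetilde{\mb A}^{-1}\bigr)
\]
under the condition that
\begin{equation}\label{Eq:cond}
\widetilde{\mb A}\text{ and }\widetilde\Del\text{ have only positive eigenvalues.}
\end{equation}
An inverse matrix is a polynomial matrix divided by a determinant.
Part (b) of the lemma handles the numerator, and integrating part (a) over $\bm v$ supplies the denominator.

\begin{cor*}
Let $\varepsilon\ge0$ be such that $\tSig+\varepsilon\mb I_p$ is almost surely positive definite.
Let $T=\tr\{\mb L(\tSig+\varepsilon\mb I_p)^{-1}\}$ for a fixed matrix $\mb L$, and let $U$ be null.
Then $\E_{\Sig}(UT)=0$ at every $\Sig\in\cM$ at which $UT$ is integrable.
\end{cor*}

It remains to remove the bias.
Let $\mb Q$ be the $p\times K$ matrix whose $k$th column is $p_k^{-1/2}$ times the indicator of community $k$.
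Let $\mb R_k$ be the $p\times p$ matrix whose only nonzero block is $\mb I_{p_k}-\mb 1_{p_k\times p_k}/p_k$, in position $(k,k)$.
Then $\mb R_1,\ldots,\mb R_K,\mb Q\mb Q^\top$ are mutually orthogonal projections with sum $\mb I_p$.
With $\nu_k=n(p_k-1)$, define
\[
\mb D=\sum_{k=1}^K\Bigl(1-\frac2{\nu_k}\Bigr)\mb R_k+\Bigl(1-\frac{K+1}n\Bigr)\mb Q\mb Q^\top,
\qquad \hOm=\mb D\tOm .
\]

\begin{thm}[The optimal precision-matrix estimator]\label{Thm:prec}
\leavevmode
\begin{enumerate}
\item[(1)] If $n<K$, then \eqref{Eq:cond} never holds.
If $n\ge K$, then almost surely \eqref{Eq:cond} holds and $\tOm=\tSig^{-1}$, but $\tOm$ is biased at every $\Sig\in\cM$.
\item[(2)] If $n\ge K+2$, then $\hOm$ is unbiased for $\Om$.
If $n\ge K+4$, it is the unique UMVUE of $\Om$.
Explicitly, $\hOm=\mb N(\widehat{\mb A}_{\Om},\widehat{\mb B}_{\Om})$, where
\begin{equation}\label{Eq:hat}
\begin{split}
\widehat{\mb A}_{\Om}&=\diag\Bigl(\frac{1-2/\nu_1}{\widetilde a_{11}},\ldots,\frac{1-2/\nu_K}{\widetilde a_{KK}}\Bigr),\\
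\widehat{\mb B}_{\Om}&=\Bigl(\frac{n-K-1}{n}\,\widetilde\Del^{-1}-\widehat{\mb A}_{\Om}\Bigr)\mb P^{-1}.
\end{split}
\end{equation}
\item[(3)] If $n\le K+3$, then at each $\Sig\in\cM$ every unbiased estimator of $\Om$ has an entry with infinite variance.
\end{enumerate}
\end{thm}

In the setting $q<n$ of \citet{YCC}, the inequality $n\ge K+4$ holds except when $K=1$ and $n\in\{3,4\}$.

\subsection{\textit{Estimation with an Unknown Mean}}

\citet{YCC} state their theorem for a known mean, but their proof centers the data.
Our argument covers that version too.

\begin{thm}[Unknown mean]\label{Thm:mean}
Let $n\ge2$ and $\bm X_i\sim N(\bm\mu,\Sig)$ with $(\bm\mu,\Sig)\in\mathbb R^p\times\cM$ unknown.
Compute the estimators from $\mb S=(n-1)^{-1}\sum_i(\bm X_i-\bar{\bm X})(\bm X_i-\bar{\bm X})^\top$.
Then Theorems~\ref{Thm:cov} and~\ref{Thm:prec} hold with $n-1$ in place of $n$, including in $\nu_k$ and $\mb D$.
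\end{thm}

\section{Numerical Examples}\label{Sec:num}

For $n\ge K+2$, Theorem~\ref{Thm:prec} gives $\E(\tOm)=\mb D^{-1}\Om$, so the bias can be evaluated without simulation.
For a small counterexample to assertion (iii), take $K=1$, $p=2$, and $n=6$.
Then $q=2<n$ and \eqref{Eq:cond} holds almost surely, yet $\E(\tOm)=\tfrac32\Om$.

Scenario 1 of \citet{YCC} includes the design $K=5$, $p_k=30$, and $n=50$.
There the plug-in estimator inflates the precision on within-community contrasts by the factor $1450/1448\approx1.001$.
On the span of the community indicators the factor is $50/44\approx1.136$, and it does not decrease as the communities grow.

\section{Discussion}\label{Sec:disc}

The optimality of block averages comes from one closure property: adding a positive semidefinite uniform-block matrix to the precision matrix keeps it in the model.
Because the perturbation is one-sided, it is admissible at every size, and the limit that we need is controlled by the inequality $0\le1-e^{-x}\le x$ for $x\ge0$.
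No regularity is imposed on competing estimators, and no information matrix is computed.
The explicit block algebra is needed only to identify $\tOm$ and find its moments.

The proofs of the lemma and of the optimality of $\tSig$ apply unchanged to covariance matrices invariant under any finite group of orthogonal matrices, with $\tSig$ defined by \eqref{Eq:avg} below.
Like the theorem they address, our results assume normality and a known partition.
The thresholding theorem of \citet{YCC} is a separate result that we do not consider.

\appendix
\section{PROOFS}\label{Sec:proofs}

\subsection{Proof of the Lemma}\label{Sec:pl}

\emph{Symmetry.}
Let $\cG$ be the group of permutation matrices that permute features within communities.
It acts on the positions of a $p\times p$ matrix by $\mb M\mapsto\mb G\mb M\mb G^\top$.
The orbits are the diagonal of each diagonal block, the remainder of each diagonal block, and each off-diagonal block.
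Hence a symmetric matrix is uniform-block if and only if it is fixed by $\cG$.
Inverting $\mb G\Sig\mb G^\top=\Sig$ shows that $\cM$ is closed under inversion.
Moreover, $\tSig$ replaces each entry of $\mb S$ by the average over its orbit, so
\begin{equation}\label{Eq:avg}
\tSig=\frac1{|\cG|}\sum_{\mb G\in\cG}\mb G\mb S\mb G^\top,
\qquad \E_{\Sig}(\tSig)=\Sig .
\end{equation}

\emph{Part (a).}
Put $T=\bm v^\top\tSig\bm v$.
By \eqref{Eq:avg}, $T=\tr(\mb H\mb S)\ge0$, where $\mb H=|\cG|^{-1}\sum_{\mb G}\mb G^\top\bm v\bm v^\top\mb G$ is positive semidefinite and fixed by $\cG$.
The density $f_{\Sig}$ of the sample is proportional to $\exp\{-n\tr(\Om\mb S)/2\}$.
Therefore, for a constant $c>0$ not depending on the data,
\begin{equation}\label{Eq:tilt}
e^{-T}f_{\Sig}=c\,f_{\Sig'},\qquad \Sig'=(\Om+2\mb H/n)^{-1}\in\cM .
\end{equation}
Thus $\E_{\Sig}(Ue^{-T})=c\,\E_{\Sig'}(U)=0$.

\emph{Part (b).}
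The ratio $Tf_{\Sig}/f_{2\Sig}$ is a polynomial times a nondegenerate normal density on $\mathbb R^{np}$, so it is bounded.
As $U$ is integrable at $2\Sig$, the product $UT$ is integrable at $\Sig$.
Part (a), applied to $t^{1/2}\bm v$, gives
\[
\E_{\Sig}\Bigl(U\,\frac{1-e^{-tT}}{t}\Bigr)=0\qquad(t>0).
\]
The fraction lies in $[0,T]$ and tends to $T$ as $t\downarrow0$.
By dominated convergence, $UT$ is null.
Each entry of $\tSig$ is a linear combination of forms $\bm v^\top\tSig\bm v$, so multiplication by an entry preserves null statistics.
Iterating and taking linear combinations proves (b). \qed

\subsection{Proof of Theorem~\ref{Thm:cov}}\label{Sec:p1}

Let $T$ be a linear combination of entries of $\tSig$.
By \eqref{Eq:avg}, it is unbiased for the same combination of entries of $\Sig$.
It has finite variance, being a polynomial in normal variables.
If $V$ is another unbiased estimator, then $V-T$ is null, and so is $(V-T)T$ by the lemma.
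Hence, at every $\Sig$ at which $\var(V)$ is finite,
\begin{equation}\label{Eq:pyth}
\var(V)=\var(T)+\E\{(V-T)^2\}.
\end{equation}
Thus $\var(V)\ge\var(T)$, with equality only if $V=T$ almost surely.
This proves the claim for $\tSig$.
It also covers $\widetilde{\bm\theta}$, $\widetilde{\mb A}$, and $\widetilde{\mb B}$, since each $\widetilde b_{kk'}$ is an entry of $\tSig$ and each $\widetilde a_{kk}$ is a difference of two entries. \qed

\subsection{Proof of the Corollary}

Write $\mb M=\tSig+\varepsilon\mb I_p$.
The entries of its adjugate $\operatorname{adj}\mb M$ are polynomials in those of $\tSig$.
By part (b) of the lemma and two uses of part (a),
\[
U_{\bm v,\bm w}=U\tr(\mb L\operatorname{adj}\mb M)\exp(-\bm v^\top\mb M\bm v-\bm w^\top\mb M\bm w)
\]
is null for all $\bm v,\bm w\in\mathbb R^p$.
The exponential integrates over $(\bm v,\bm w)$ to $\pi^p/\det\mb M$.
Hence $U_{\bm v,\bm w}$ integrates to $\pi^pUT$, and $|U_{\bm v,\bm w}|$ integrates to $\pi^p|UT|$.
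If $UT$ is integrable at $\Sig$, Fubini's theorem gives $\E_{\Sig}(UT)=0$. \qed

\subsection{Proof of Theorem~\ref{Thm:prec}}

\emph{The inverse.}
Put $\Del=\mb A+\mb B\mb P$.
Comparing blocks gives, for any uniform-block matrix,
\begin{equation}\label{Eq:dec}
\begin{split}
\mb N(\mb A,\mb B)&=\sum_k a_{kk}\mb R_k+\mb Q\mb C\mb Q^\top,\\
\mb C&=\mb A+\mb P^{1/2}\mb B\mb P^{1/2}=\mb P^{1/2}\Del\mb P^{-1/2}.
\end{split}
\end{equation}
This matrix is positive definite if and only if $\mb A$ and $\mb C$ are.
Its inverse is then obtained by inverting each $a_{kk}$ and $\mb C$, that is, by replacing $(\mb A,\Del)$ with $(\mb A^{-1},\Del^{-1})$.
Since $\mb B=(\Del-\mb A)\mb P^{-1}$, this replaces $\mb B$ with $(\Del^{-1}-\mb A^{-1})\mb P^{-1}=-\Del^{-1}\mb B\mb A^{-1}$.
So \eqref{Eq:cond} says that $\tSig$ is positive definite, and in that case
\begin{equation}\label{Eq:inv}
\tOm=\tSig^{-1}=\sum_k\widetilde a_{kk}^{-1}\mb R_k+\mb Q\widetilde{\mb C}^{-1}\mb Q^\top,
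\qquad \widetilde{\mb C}=\mb Q^\top\tSig\mb Q .
\end{equation}
Multiplication by $\mb D$ rescales these terms one by one, which gives \eqref{Eq:hat}.

\emph{Moments.}
Every $\mb G\in\cG$ satisfies $\mb G\mb Q=\mb Q$ and commutes with $\mb R_k$.
By \eqref{Eq:avg} and \eqref{Eq:dec},
\[
\widetilde a_{kk}=\frac{\tr(\mb R_k\mb S)}{p_k-1}=\frac1{\nu_k}\sum_i\|\mb R_k\bm X_i\|^2,
\qquad
\widetilde{\mb C}=\mb Q^\top\mb S\mb Q=\frac1n\mb C^{1/2}\mb Z^\top\mb Z\mb C^{1/2}.
\]
Here $\mb R_k\bm X_i\sim N(\mb 0,a_{kk}\mb R_k)$, and the $n\times K$ matrix $\mb Z$ with rows $\bm X_i^\top\mb Q\mb C^{-1/2}$ has independent standard normal entries.
Thus $\widetilde{\mb C}$ is singular if $n<K$, while \eqref{Eq:cond} holds almost surely if $n\ge K$.

Let $n\ge K$.
By the Schur complement formula, the reciprocal of the first diagonal entry of $(\mb Z^\top\mb Z)^{-1}$ is the squared distance from the first column of $\mb Z$ to the span of the others.
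Given those columns, it has the $\chi^2_{n-K+1}$ distribution.
The law of $\mb Z$ is invariant under right multiplication by orthogonal matrices, so $1/\{\bm e^\top(\mb Z^\top\mb Z)^{-1}\bm e\}$ has this distribution for every unit vector $\bm e$.
Consequently, for every $\bm y\in\mathbb R^K$,
\begin{equation}\label{Eq:chi}
\widetilde a_{kk}^{-1}\overset{d}{=}\frac{\nu_k}{\chi^2_{\nu_k}}\,a_{kk}^{-1},
\qquad
\bm y^\top\widetilde{\mb C}^{-1}\bm y\overset{d}{=}\frac{n}{\chi^2_{n-K+1}}\,\bm y^\top\mb C^{-1}\bm y .
\end{equation}
The mean of $1/\chi^2_r$ is $1/(r-2)$ if $r>2$ and is infinite otherwise.
Its second moment is finite exactly when $r>4$.

\emph{Part (1).}
Only the bias remains to be shown.
By \eqref{Eq:chi}, the mean of $\tr(\mb R_1\tOm)=(p_1-1)/\widetilde a_{11}$ strictly exceeds $(p_1-1)/a_{11}=\tr(\mb R_1\Om)$.

\emph{Part (2).}
Note that $\nu_k\ge n$ and that the entries of $\widetilde{\mb C}^{-1}$ are linear combinations of its quadratic forms.
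Hence \eqref{Eq:inv} and \eqref{Eq:chi} show that $\hOm$ is unbiased for $n\ge K+2$ and has square-integrable entries for $n\ge K+4$.
In the latter case let $T=\tr(\mb L\hOm)=\tr(\mb L\mb D\tSig^{-1})$ for a fixed $\mb L$, and let $V$ be unbiased for $\tr(\mb L\Om)$.
At any $\Sig$ at which $\var(V)$ is finite, $(V-T)T$ is integrable, so its mean is zero by the corollary.
Thus \eqref{Eq:pyth} holds, giving optimality and uniqueness.

\emph{Part (3).}
An estimator may ignore observations, so it suffices to take $n=K+3$.
Suppose that some unbiased estimator of $\Om$ has square-integrable entries at some $\Sig$.
Let $V$ be its quadratic form at $\bm u$, the first column of $\mb Q$.
For $\varepsilon>0$ put
\[
T=\bm u^\top\hOm\bm u=\frac2n\,\bm u^\top\tSig^{-1}\bm u,
\qquad
T_\varepsilon=\frac2n\,\bm u^\top(\tSig+\varepsilon\mb I_p)^{-1}\bm u .
\]
Then $V-T$ is null by part (2).
Also, $T_\varepsilon$ is positive and bounded, and it increases to $T$ as $\varepsilon\downarrow0$.
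At this $\Sig$, the corollary and the Cauchy--Schwarz inequality give
\[
\E(T_\varepsilon^2)\le\E(TT_\varepsilon)=\E(VT_\varepsilon)\le\{\E(V^2)\E(T_\varepsilon^2)\}^{1/2}.
\]
So $\E(T_\varepsilon^2)\le\E(V^2)$, and monotone convergence gives $\E(T^2)<\infty$.
But by \eqref{Eq:chi}, $T$ is distributed as a positive multiple of $1/\chi^2_4$, whose second moment is infinite.
This contradiction proves part (3). \qed

\subsection{Proof of Theorem~\ref{Thm:mean}}

Put $m=n-1$.
Apply to the sample an $n\times n$ orthogonal matrix whose last row has all entries $n^{-1/2}$.
This expresses the data through independent vectors $\bm Y_1,\ldots,\bm Y_m\sim N(\mb 0,\Sig)$ and $\bar{\bm X}\sim N(\bm\mu,\Sig/n)$, with $\mb S=m^{-1}\sum_i\bm Y_i\bm Y_i^\top$.
So $\mb S$ has its earlier distribution, with $m$ in place of $n$.

We check part (a) of the lemma for a statistic $U$ that has mean zero at every $(\bm\mu,\Sig)$.
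Let $F$ be the law obtained by weighting the law of the data by $\exp(-\bm v^\top\tSig\bm v)$ and normalizing.
By \eqref{Eq:tilt}, this changes the covariance of each $\bm Y_i$ to $\Sig'=(\Om+2\mb H/m)^{-1}$, and it preserves both independence and the law of $\bar{\bm X}$.
Since $\Sig-\Sig'$ is positive semidefinite, $F$ is the mixture of the model laws with parameters $(\bm\mu',\Sig')$ over
\[
\bm\mu'\sim N\{\bm\mu,(\Sig-\Sig')/n\}.
\]
The weight is bounded, so $U$ is integrable under $F$.
Fubini's theorem gives $\E_F(U)=0$, which is part (a).

Part (b) follows as before, now comparing the densities at $(\bm\mu,\Sig)$ and $(\bm\mu,2\Sig)$.
The remaining proofs use only the lemma, the distribution of $\mb S$, and the freedom to ignore observations, so they apply with $m$ in place of $n$. \qed

\end{document}
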